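# An Explicit, Nearly Maximal Separation Between Distribution-Independent SQ Learning and Dimension Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

How much dimension can an explicit class require if it is learnable at constant statistical-query tolerance under every distribution? We show that the answer is nearly the size of the domain. For each fixed $\gamma\in(0,1)$ and infinitely many $n$, we construct a polynomial-time evaluable class on $\{0,1\}^n$ with a deterministic polynomial-time improper learner. At error $\varepsilon$, the learner makes $O_\gamma(n)$ queries of tolerance $\Omega_\gamma(\varepsilon)$. The ordinary and exact probabilistic dimensions of the class exceed $2^{(1-\gamma)n}$. Below this dimension, every feature law has a target and marginal on which it gains only an exponentially small relative advantage over the zero score, for every nonnegative convex margin loss. We do not prove the corresponding statement for constant zero-one error. The construction uses no random choices and no cryptographic assumption.

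It also gives explicit $N\times N$ matrices with constant rectangle ratio and sign-rank at least $N^{1/2-\gamma}$. On such matrices, Hatami, Hatami, Pires, Tao, and Zhao showed that the classical lower-bound methods yield only a constant. We pass this barrier by multiplying a hypothetical representation by a nonnegative low-rank mask.

**Keywords:** Statistical queries, dimension complexity, sign-rank, explicit constructions, list recovery

## 1. Introduction

Does a large gap between distribution-independent learning and linear representation need a random table? Feldman et al. (2026) asked whether statistical-query (SQ) learnability under all marginals implies low dimension complexity. Mausberg (2026) found classes on $n$-bit inputs with dimension $\Theta(2^{n/3})$ that are learned by $O(n)$ queries of constant tolerance. Those classes are chosen by counting, and their learners consult an exponentially large table. Under a cryptographic assumption, the succinct versions in that paper reach each prescribed polynomial dimension. An unconditional efficient family with the exponential gap was left open.

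We give such a family, and raise the dimension to $2^{(1-\gamma)n}$. Every class on the same domain has dimension at most $2^n$. Our learner keeps the $O(n)$ query count and the constant tolerance, and runs in time polynomial in $n$. The lower bound also covers random features and convex surrogate losses, with no restriction on the norm of the weights.

The difficulty is a known barrier. Mausberg's learner works because the table has a monochromatic rectangle of constant mass under every product distribution. Hatami et al. (2022) proved that, on any such table, three classical methods certify only constant sign-rank: VC dimension, the rectangle bound of Alon et al. (2005), and the average-margin method of Forster (2002). They showed by counting that the sign-rank can still be polynomial in the side length, and asked for explicit examples. The more recent $\mathbb Z_2$-index method is limited to polylogarithmic bounds; see the account of Bun and Juvekar (2026, Section 1.3). Our square matrices have constant rectangle ratio and come within a factor $N^\gamma$ of Forster's $\sqrt N$ bound for Hadamard matrices.

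There are other separations in different regimes. Patel (2026) obtains a superpolynomial gap between SQ complexity and dimension for a subclass of DNFs. Barzilai (2026) and the preprint arXiv:2612.26136 treat gradient-trained networks. Alon et al. (2016) give explicit matrices of bounded VC dimension and polynomial sign-rank from finite projective geometry, but their rectangle ratios tend to zero. We know of no earlier explicit family with constant rectangle ratio and sign-rank $N^{\Omega(1)}$.

### 1.1. Proof overview

As in Hatami et al. (2022) and Mausberg (2026), we place signs on a sparse template and label everything else positive. Our template has an additional property. It is exactly the support of a nonnegative matrix $W$ of rank at most $2^{\gamma n}$.

Suppose that a score matrix $S$ of rank $d$ represents the table. The entrywise product $S\circ W$ has rank at most $d\cdot\operatorname{rank}(W)$ and vanishes off the template. Its entries therefore never contradict the sign matrix from which the template's labels were copied. We are free to choose that matrix to be Hadamard, or to have $t$-wise independent entries in a random row. A reweighting argument then forces $S\circ W$ to have large rank. The large positive rectangles, which defeat the average-margin method, have been multiplied by zero.

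To build $W$, encode rows and points as strings of $r$-bit symbols. At each position, forbid one value of the integer inner product of the two symbols. This costs a factor of only $(r+1)^2$ in rank. By a theorem of Frankl and Rödl (1987), avoiding the forbidden value costs one of the two sides $\Omega(r)$ bits of freedom. A list-recoverable code turns these local losses into a short list of points or a short list of rows, and the learner computes that list. The gap between $r$ and $\log r$ lets both arguments work at once.

Multiplication by a square to erase unwanted inputs goes back, for polynomial degree, to Aspnes et al. (1994). Göös et al. (2025) use low-rank matrices with prescribed support for sign-rank upper bounds. Our reweighting step is a version of the coherence-reduction lemma of Cohen et al. (2015), and plays the role of Forster's transform. The code is assembled from known ingredients, credited in Appendix A.

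### 1.2. Main result

Write $\mathrm{dc}$ for ordinary dimension, $\mathrm{dc}^{\mathrm{ex}}_{1/2}$ for exact probabilistic dimension, and $\mathrm{rect}$ for the rectangle ratio. They are defined in Section 2. A family of tables is *explicit* if one deterministic algorithm computes any entry from its two indices in time polynomial in their lengths. Throughout, implicit constants and the exponents of polynomials may depend on $\gamma$.

**Theorem 1 (Explicit separation).** *Fix $0<\gamma<1$. For infinitely many $n$ there is an explicit class $\mathcal H_n$ on $\{0,1\}^n$, indexed by $O(n)$ bits, with the following properties.*

1. *Its VC dimension is $O(1)$, and $\mathrm{rect}(\mathcal H_n)=\Omega(1)$.*
2. *For every $0<\varepsilon<1/4$, a deterministic improper distribution-independent learner attains error at most $\varepsilon$ with $O(n)$ queries of tolerance $\Omega(\varepsilon)$. It runs in time $\mathrm{poly}(n,\log(1/\varepsilon))$.*
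3. $\mathrm{dc}(\mathcal H_n)\ge \mathrm{dc}^{\mathrm{ex}}_{1/2}(\mathcal H_n)>2^{(1-\gamma)n}$.
4. *There is a prior on marginal–target pairs $(D,h)$ such that, for every map $\phi:\{0,1\}^n\to\mathbb R^d$ with $d\le 2^{(1-\gamma)n}$, the following holds with prior probability at least $1-2^{-n}$. For all $w\in\mathbb R^d$, $w_0\in\mathbb R$, and convex $f:\mathbb R\to[0,\infty)$,*
$$
\mathbb E_{z\sim D}\,f\big(h(z)(\langle w,\phi(z)\rangle+w_0)\big)\ \ge\ \big(1-3\cdot2^{-\gamma n/32}\big)f(0). \tag{1}
$$

**Proof sketch** Section 3 constructs the template. Proposition 6 gives part 1 and Theorem 7 gives part 2, for any efficiently computable signs on it. We take the signs from constant-degree polynomials over a binary field. Theorem 8 then gives part 4, and part 3 follows by taking $f$ to be the hinge loss. ∎

The table in Theorem 1 has more rows than columns. Inner-product signs on the same template give a square table.

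**Theorem 2 (Explicit sign-rank beyond the rectangle barrier).** *Fix $0<\gamma<1/2$. For infinitely many $N$ there is an explicit $N\times N$ sign matrix with rectangle ratio $\Omega(1)$, VC dimension $O(1)$, and sign-rank at least $N^{1/2-\gamma}$.*

The proofs rely on the Frankl–Rödl theorem and on standard facts about finite fields. All other steps are proved in the appendices.

## 2. Learning and representation models

We use the conventions of Mausberg (2026). A class $\mathcal H\subseteq\{-1,+1\}^Z$ is an indexed family on a finite domain, and different indices may name the same function.

**Statistical queries.** Given a marginal $D$ and a target $h$, an oracle of tolerance $\tau$ answers a query $g:Z\times\{-1,+1\}\to[-1,1]$ with any number within $\tau$ of $\mathbb E_{z\sim D}\,g(z,h(z))$ (Kearns, 1998). A distribution-independent learner must succeed for all $D$, all $h\in\mathcal H$, and all valid answers. For a polynomial-time learner we also require that its queries and its output be evaluable in polynomial time.

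**Dimension.** The ordinary dimension $\mathrm{dc}(\mathcal H)$, or sign-rank, is the least $d$ for which there are $\phi:Z\to\mathbb R^d$ and vectors $w_h$ with $h(z)\langle w_h,\phi(z)\rangle>0$ for all $h,z$.

The exact probabilistic dimension $\mathrm{dc}^{\mathrm{ex}}_{1/2}(\mathcal H)$ is the least $d$ admitting a law on maps $\phi:Z\to\mathbb R^d$ with the following property. For every $(D,h)$, with probability at least $1/2$ over $\phi$, some predictor $\operatorname{sign}\langle w,\phi\rangle$ has zero error. Here $\operatorname{sign}(0)=+1$. Probabilistic notions of this kind, including versions with surrogate losses, come from Kamath et al. (2020) and Chornomaz et al. (2025).

**Rectangles.** The ratio $\mathrm{rect}(\mathcal H)$ is the largest number $\rho$ such that every product distribution on rows and points gives mass at least $\rho$ to some monochromatic rectangle. Deleting rows cannot decrease it.

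## 3. A low-rank template from forbidden intersections

For $u,v\in\{0,1\}^r$, write $\langle u,v\rangle$ for their inner product over the integers.

Frankl and Rödl (1987, Theorem 1.4) prove that for each $0<\eta<1/4$ there is $\epsilon>0$ with the following property. Suppose $\eta r\le j\le(1/2-\eta)r$ is an integer, and $S,T\subseteq\{0,1\}^r$ satisfy $\langle u,v\rangle\ne j$ for all $u\in S$, $v\in T$. Then $|S||T|\le(4-\epsilon)^r$. We use the case $\eta=1/8$.

**Lemma 3 (Frankl–Rödl).** *There is an absolute constant $0<c<1$ such that the following holds for all large $r$ divisible by four. Put $\ell=\lfloor2^{(1-c)r}\rfloor$. If $S,T\subseteq\{0,1\}^r$ both have more than $\ell$ elements, then each of $r/4$ and $r/4+1$ occurs as $\langle u,v\rangle$ with $u\in S$, $v\in T$.*

Put $\Sigma=\{0,1\}^r$ and $q=2^r$. A code $C$ of length $k$ is *$(\alpha,\ell,L)$-recoverable* if, for any lists $S_1,\dots,S_k$ of at most $\ell$ symbols each, at most $L$ messages $a$ satisfy $C_i(a)\in S_i$ for at least $\alpha k$ positions. To *recover* is to list these messages.

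**Lemma 4 (The code).** *There is an absolute constant $C_0$ such that, for each large $r$, there is an integer $L=L(r)$ with the following property. For all large $M$ there is a $(1/4,\ell,L)$-recoverable code $C:\{0,1\}^M\to\Sigma^k$ with $k\le C_0M/r$. Encoding and recovery take deterministic time polynomial in $M$.*

It is essential that $C_0$ does not depend on $r$. Appendix A proves the lemma.

**Parameters.** Given $\gamma$, fix an even integer $t\ge64/\gamma$. Then fix a multiple $r$ of four, large enough for Lemmas 3 and 4, with
$$
C_0\,t\,\log_2\!\big(8(r+1)^4\big)/r\le\gamma/4 .
$$
Thus $t,r,q,\ell,L$ are constants. Let $m$ be large, and take the code with $M=tm$. Regard $X=\{0,1\}^m$ as a set of messages by padding with zeros. With $R=(r+1)^{2k}$ and $n=m+k$, the choice of $r$ gives
$$
8^kR^2\le2^{\gamma m/4},\qquad n\le2m. \tag{2}
$$

**The table.** For $a\in\{0,1\}^M$ and an offset $e\in\{0,1\}^k$, define the mask
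$$
W_{a,e}(x)=\prod_{i=1}^k\big(\langle C_i(a),C_i(x)\rangle-r/4-e_i\big)^2\qquad(x\in X). \tag{3}
$$
Choose any sign functions $\chi_a:X\to\{-1,+1\}$. The class $\mathcal H_\chi$ has domain $Z=X\times\{0,1\}^k=\{0,1\}^n$ and rows
$$
h_{a,e}(x,e')=\begin{cases}\chi_a(x)&\text{if }e'=e\text{ and }W_{a,e}(x)>0,\\ +1&\text{otherwise.}\end{cases} \tag{4}
$$
The offsets ensure that the template is not too sparse. Whatever the codewords are, one of the two values of $e_i$ makes the $i$th factor nonzero.

Given lists $S_1,\dots,S_k\subseteq\Sigma$, call position $i$ *rich* if $|S_i|>\ell$.

**Lemma 5 (A short list of rows or of points).** *The lists promised below can be computed in polynomial time from the $S_i$ and, in part (a), from $e$.*

*(a) Suppose at least $k/2$ positions are rich. For each $e$ there is a list of at most $L$ messages containing every $a$ such that $\langle C_i(a),v\rangle\ne r/4+e_i$ for all $i$ and all $v\in S_i$.*

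*(b) Suppose at most $k/2$ positions are rich. There is a list of at most $L$ messages with this property: every distribution on messages with $\Pr[C_i(x)\in S_i]\ge3/4$ for all $i$ gives mass at least $1/(2L)$ to some listed message.*

*(c) If $Y$ consists of $L+1$ messages and $S_i=\{C_i(x):x\in Y\}$, then more than $k/2$ positions are rich.*

**Proposition 6 (Rank, density, and rectangles).** *The masks $W_{a,e}$ all lie in one space $\mathcal W\subseteq\mathbb R^X$ of dimension at most $R$, and take integer values in $[0,R]$. For each $a$ there is an offset $e(a)$ such that $W_{a,e(a)}$ is positive on at least $2^{m-k}$ points. For every choice of signs,*
$$
\mathrm{VC}(\mathcal H_\chi)\le2L+1,\qquad \mathrm{rect}(\mathcal H_\chi)\ge\min\{1/(16L),\,1/(64q^2)\}.
$$

**Why the rectangles are large.** A heavy row or a heavy point gives a large monochromatic rectangle immediately. If there is neither, Lemma 5(b) supplies a position where both sides use many symbols with noticeable probability. Lemma 3 finds a forbidden pair among those symbols. All rows and points carrying that pair lie outside the template. Appendix B gives the details.

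## 4. A learner from list recovery

Every negative example lies on the target's template. The learner uses this fact to find a constant number of candidate rows, and consults the signs only to choose among them.

**Theorem 7 (List-recovery learner).** *Suppose $\chi_a(x)$ is computable in polynomial time. For every $0<\varepsilon<1/4$, a deterministic distribution-independent learner for $\mathcal H_\chi$ attains error at most $\varepsilon$ using $O(n)$ queries of tolerance*
$$
\tau=\frac{\varepsilon}{32qL}.
$$
*It runs in time $\mathrm{poly}(n,\log(1/\varepsilon))$. Its output is a row of the class or a function with at most $L$ negative points.*

**The algorithm.** Write a labelled example as $((x,e'),y)$.

1. Query $\Pr[y=-1]$. If the answer is at most $\varepsilon/2$, return the all-positive function. Otherwise, for each $i$, query $\Pr[y=-1,\ e'_i=1]$, and set $e_i=1$ exactly when the answer exceeds $\tau$. Put $Y=\varnothing$.
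2. While $|Y|\le L$, do the following.
   - Query $\Pr[y=-1,\ x\notin Y]$. If the answer is at most $\varepsilon/2$, return the function that is negative exactly on $Y\times\{e\}$.
   - For all $i$ and $v\in\Sigma$, query $\Pr[y=-1,\ x\notin Y,\ C_i(x)=v]$. Let $S_i$ contain the symbols whose answers exceed $\tau$. If at least $k/2$ positions are rich, go to step 4.
   - Otherwise compute the list of Lemma 5(b). For each listed $x_0\in X\setminus Y$, query $\Pr[y=-1,\ x=x_0]$. Add to $Y$ one whose answer exceeds $\tau$.
3. Set $S_i=\{C_i(x):x\in Y\}$.
4. Compute the list of Lemma 5(a). Query the error of $h_{a,e}$ for each listed $a$, and return one whose answer is at most $\tau$.

**Why constant tolerance suffices.** The symbols discarded at one position carry at most a quarter of the remaining negative mass. We never add these losses over the $k$ positions, because the code tolerates a constant fraction of misses. Each pass through the loop either finishes or finds a new negative point, and $L+1$ such points already determine a short list of rows. Appendix C checks every valid oracle answer.

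## 5. Masked scores and representation dimension

The next theorem does not refer to the construction. It says that a sufficiently independent sign function is hard under every nonnegative weight from a low-dimensional space. The weight may be chosen after the signs are seen.

**Theorem 8 (Masked lower bound).** *Let $X$ be finite, and let $\mathcal V,\mathcal W\subseteq\mathbb R^X$ be subspaces with $\dim\mathcal V\cdot\dim\mathcal W\le\Delta$. Fix $0<\kappa,\delta<1$. There is a set $B\subseteq X$ with $|B|\le\Delta/\kappa$ such that a random $\chi:X\to\{-1,+1\}$ satisfies, except with probability at most $p$,*
$$
\sum_{x\in X}W(x)\,f\big(\chi(x)s(x)\big)\ \ge\ \frac{1-\delta}{1+\delta}\,f(0)\sum_{x\notin B}W(x) \tag{5}
$$
*simultaneously for all $s\in\mathcal V$, all nonnegative $W\in\mathcal W$, and all convex $f:\mathbb R\to[0,\infty)$. One may take*

*(a) $p=\kappa\Delta/\delta^2$, if $\mathbb E\,\chi(x)\chi(x')=0$ for $x\ne x'$;*

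*(b) $p=|X|\,(t\kappa/\delta^2)^{t/2}$, if the signs are uniform and $t$-wise independent, with $t$ even.*

**Proof sketch** The products $Ws$ span a space of dimension at most $\Delta$. After scaling down at most $\Delta/\kappa$ coordinates, no coordinate has large leverage in this space. The projection of $\chi$ onto it is then small at every point, so subtracting the projection changes no sign. This gives nonnegative weights $\rho$, close to one outside $B$, with $\sum_x\rho W\chi s=0$ for every $W$ and $s$. Jensen's inequality gives (5). The full proof is in Appendix D. ∎

### 5.1. Choosing the signs

For Theorem 1, identify $X$ with $\mathbb F_{2^m}$, which can be constructed in deterministic polynomial time (Shoup, 1990). Write $a=(a_0,\dots,a_{t-1})\in\mathbb F_{2^m}^t$ and put
$$
\chi_a(x)=(-1)^{\text{first bit of }a_0+a_1x+\dots+a_{t-1}x^{t-1}}. \tag{6}
$$
For uniform $a$, these signs are uniform and $t$-wise independent. We take $\mathcal H_n=\mathcal H_\chi$.

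The hard prior draws $a$ uniformly and uses the target $h_{a,e(a)}$. Its marginal $D_a$ gives the point $(x,e(a))$ probability proportional to $W_{a,e(a)}(x)$. This prior appears only in the analysis and need not be efficiently samplable.

For Theorem 2, keep only the rows with $a\in X$ and put
$$
\chi_a(x)=(-1)^{\langle a,x\rangle}. \tag{7}
$$
The table now has $N=2^n$ rows and $N$ columns, and case (a) of Theorem 8 applies. In both settings, (2) makes the cost of the mask and the offsets a small power of the domain size. Appendix D carries out the two calculations.

## 6. Random features and query optimality

The prior in Theorem 1 is fixed before the feature map. Consider any law on maps of dimension at most $2^{(1-\gamma)n}$, including one chosen for that prior. By averaging and Markov's inequality, all but a $2^{-n/2}$ fraction of the pairs $(D,h)$ satisfy (1) with probability at least $1-2^{-n/2}$ over the map. On each such pair, the expected optimal hinge, logistic, or squared loss is at least $(1-2^{-\Omega(n)})f(0)$. Discarding a fixed fraction of targets below one therefore does not help.

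The query order in Theorem 1 is optimal at fixed tolerance. Mausberg (2026, Proposition 13) proves that a randomized learner with $j$ queries, tolerance $\tau$, and expected error $\varepsilon<1/2$ forces
$$
\mathrm{dc}(\mathcal H)\le\lceil1/\tau\rceil^{\,j}\,\Big\lceil 2(1-2\varepsilon)^{-2}\ln\big(2|\mathcal H||Z|\big)\Big\rceil .
$$
For $\mathcal H_n$ and $\varepsilon<1/4$, the last factor is $O(n)$. Hence every learner at tolerance $\tau<1$ has
$$
j\ge\frac{(1-\gamma)n-O(\log n)}{\log_2\lceil1/\tau\rceil}.
$$

## 7. Discussion

Efficient evaluation, efficient learning, and constant rectangle ratio together give no dimension bound of the form $2^{\beta n}$ with a universal $\beta<1$. The result is asymptotic. The constants from the code are very large, and we have not tried to reduce them.

One part of Mausberg's random-table theorem is not made explicit here: the lower bound for expected zero-one error at a fixed positive level. A convex loss penalizes a few very wrong scores, whereas zero-one loss does not. An explicit exponential bound for that notion would give a rigid matrix in the sign-rank sense of Alman and Williams (2017), and our argument does not provide one.

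Our template also differs from the planar incidence template, so we do not exhibit an explicit hard flip of that table. Finally, the matrices of Theorem 2 are not semi-algebraic of bounded complexity by construction. They do not settle whether bounded sign-rank is preserved under intersection (Hatami et al., 2022; Bun and Juvekar, 2026).

## Appendix A. Construction of the code

We prove Lemma 4 by concatenation. The outer codes are the folded Reed–Solomon codes of Guruswami and Rudra (2008), with the decoder of Guruswami and Wang (2013). The constant list size follows the arguments of Kopparty et al. (2018) and Tamo (2024). We include the proofs because we need the rate to be independent of $r$.

The *stretch* of a code is its encoding length in bits divided by its message length.

### A.1. The outer code

**Claim.** *For every integer $\ell'\ge1$ there is $L'$ such that, for all large $M$, there is a $(1/16,\ell',L')$-recoverable code on $M$-bit messages. It has stretch at most $65$, symbols of $\Theta_{\ell'}(\log M)$ bits, and deterministic polynomial-time encoding and recovery.*

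Put $w=64\ell'$ and $s=2w$. By exhaustive search, find a prime $M<p\le2M$ and a generator $\omega$ of $\mathbb F_p^\times$. Set
$$
\lambda=\lfloor\log_2p\rfloor,\qquad K=\lceil M/\lambda\rceil,\qquad k=\lceil64K/s\rceil .
$$
Read a message as a polynomial $g\in\mathbb F_p[T]$ of degree below $K$, with $\lambda$ bits per coefficient. Its symbol at position $i$, for $0\le i<k$, is
$$
\big(g(\omega^{si}),\dots,g(\omega^{si+s-1})\big).
$$
For large $M$ we have $sk<p$, so the evaluation points are distinct. A symbol uses $s(\lambda+1)$ bits, and the stretch tends to $64$. Also $K\le sk/64$. Listed bit strings that do not encode an element of $\mathbb F_p^s$ are ignored.

**Interpolation.** Given the lists, find polynomials $A_0,\dots,A_w$ of degree at most $\lfloor sk/64\rfloor$, not all zero, such that
$$
A_0(\omega^{si+j})+\sum_{u=1}^wA_u(\omega^{si+j})\,y_{j+u-1}=0
$$
for every position $i$, every $(y_0,\dots,y_{s-1})\in S_i$, and every $0\le j\le s-w$. There are at most $k\ell's$ homogeneous linear equations and more than $w\cdot sk/64=k\ell's$ unknowns. A nonzero solution therefore exists.

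Suppose $g$ agrees with the lists on at least $k/16$ positions. The polynomial
$$
A_0(T)+\sum_{u=1}^wA_u(T)\,g(\omega^{u-1}T) \tag{8}
$$
has degree below $sk/32$. It has at least $(k/16)(s-w+1)>sk/32$ roots, so it is zero.

**The solution space.** If $A_1,\dots,A_w$ all vanish, then $A_0\ne0$ and no $g$ makes (8) zero. Otherwise, let $T^v$ be the largest power of $T$ dividing all of $A_1,\dots,A_w$. Let $\beta_u$ be the coefficient of $T^v$ in $A_u$. Not all $\beta_u$ are zero.

Consider a nonzero difference of two solutions whose lowest term has degree $j<K$. Comparing coefficients of $T^{v+j}$ gives $\sum_u\beta_u(\omega^j)^{u-1}=0$. The elements $\omega^j$ with $j<K$ are distinct, so at most $w-1$ values of $j$ are possible. The solutions thus form an affine space of dimension below $w$, or the empty set. Gaussian elimination and enumeration of at most $p^w$ solutions perform recovery in polynomial time.

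**The list size.** Let $N_j$ be the largest number of polynomials with agreement at least $k/16$ in an affine space of dimension at most $j$. Then $N_0\le1$.

Two distinct polynomials of degree below $K$ share fewer than $K/s\le k/64$ symbols. A space of positive dimension is therefore constant on fewer than $k/64$ positions. Each agreeing member meets the lists on at least $3k/64$ of the other positions. Fixing a listed symbol at one of those positions cuts out a proper affine subspace. Counting these meetings gives
$$
\frac{3k}{64}\,N_j\le k\ell'\,N_{j-1}.
$$
So $L'=(22\ell')^w$ suffices, and the claim follows.

### A.2. The inner code

Assume $cr\ge32$ and $M\ge r$, and put $k=\lceil64M/(cr)\rceil$. Choose $2^M$ independent uniform words in $\Sigma^k$. For fixed lists of size at most $\ell\le2^{-cr}q$, a word agrees on at least $k/16$ positions with probability at most
$$
2^k2^{-crk/16}\le2^{-crk/32}.
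$$
There are at most $2^{qk}$ choices of lists, and $M\le crk/64$. The probability that some choice of lists agrees with $2q+1$ different messages is therefore at most
$$
2^{qk}\big(2^M2^{-crk/32}\big)^{2q+1}\le2^{qk}\,2^{-(2q+1)k/2}<1 .
$$
Hence a $(1/16,\ell,2q)$-recoverable code over $\Sigma$ exists, with stretch at most $64/c+1$. Exhaustive search finds the lexicographically first such code, and performs recovery, in time $2^{2^{O(M)}}$.

### A.3. Concatenation

Encode each symbol of an $(\alpha,L_1,L_2)$-recoverable code by an $(\alpha',\ell,L_1)$-recoverable code. The result is $(\alpha+\alpha',\ell,L_2)$-recoverable. Indeed, a word with total agreement at least $\alpha+\alpha'$ has agreement at least $\alpha'$ in at least an $\alpha$ fraction of its blocks. Recover within each block, and pass the resulting lists to the outer decoder. The stretches multiply.

Apply this three times, starting with the inner code and using the codes of A.1 outside it. The list bounds are chosen from the inside outward, so they depend only on $r$. The final agreement parameter is $4/16=1/4$, and the stretch is at most
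$$
C_0=65^3(64/c+1).
$$
The successive message lengths are $M$, $\Theta(\log M)$, $\Theta(\log\log M)$, and $\Theta(\log\log\log M)$. All tend to infinity with $M$. The exhaustive search at the last level takes time $2^{(\log\log M)^{O(1)}}=M^{o(1)}$. This proves Lemma 4.

## Appendix B. Geometry of the template

### B.1. Proof of Lemma 5

For (a), at each rich position put
$$
T_i=\{u\in\Sigma:\ \langle u,v\rangle\ne r/4+e_i\text{ for all }v\in S_i\}.
$$
Lemma 3 gives $|T_i|\le\ell$. Put $T_i=\varnothing$ elsewhere. Every message described in (a) agrees with these lists on at least $k/2$ positions, so recovery finds it.

For (b), let $I$ be the set of positions that are not rich. Then $|I|\ge k/2$. Run recovery with $S_i$ on $I$ and empty lists elsewhere. A random message misses at most a quarter of the lists on $I$ in expectation. By Markov's inequality, with probability at least $1/2$ it agrees on at least $|I|/2\ge k/4$ positions. The output list thus has total mass at least $1/2$, and it has at most $L$ members.

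For (c), suppose that at least $k/2$ positions are not rich. All $L+1$ messages in $Y$ agree with the lists on those positions. This contradicts recoverability. ∎

### B.2. Proof of Proposition 6

**Rank and density.** The $i$th factor in (3) is a polynomial of degree at most two in the $r$ bits of $C_i(x)$. Such polynomials span a space of dimension at most $(r+1)^2$. Let $\mathcal W$ be spanned by the products that take one such polynomial from each position. It has dimension at most $R$ and does not depend on $a$ or $e$. Each factor is an integer in $[0,(r+1)^2]$, which gives the range of the masks.

For every $(a,x)$, at least one of the $2^k$ offsets makes all factors nonzero. For fixed $a$, some offset therefore works for at least $2^{m-k}$ points $x$.

**VC dimension.** Suppose $v\ge L+1$ points are shattered. Some row is negative on all of them, so they have a common offset $e$. Fix $L+1$ of the points. At least $2^{v-L-1}$ rows are negative on these points. Each such row has offset $e$ and a positive mask at each of them. Lemma 5(c) and (a) allow at most $L$ such rows. Hence $v\le L+1+\log_2L\le2L+1$.

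**Rectangles.** Fix a product distribution. Let $\nu_e$ and $\mu_e$ be the masses of the rows and of the points with offset $e$.

Suppose first that $\sum_e\nu_e\mu_e\le1/2$. Choose a uniformly random set $E$ of offsets. The rows with offset in $E$ and the points with offset outside $E$ form a positive rectangle. Its expected mass is at least $1/8$.

Otherwise, the Cauchy–Schwarz inequality gives $\sum_e\sqrt{\nu_e\mu_e}\le1$, and hence
$$
\max_e\sqrt{\nu_e\mu_e}\ge\sum_e\nu_e\mu_e>1/2 .
$$
Condition both sides on an offset $e$ with $\nu_e\mu_e>1/4$. If one conditional distribution has an atom of mass at least $1/(2L)$, take that atom together with its heavier sign class on the other side. This monochromatic rectangle has unconditional mass at least $1/(16L)$.

In the remaining case, for each side and each position, list the symbols of conditional probability at least $1/(4q)$. Each list has probability at least $3/4$. By Lemma 5(b), each side has more than $k/2$ rich positions. Some position $i$ is therefore rich for both.

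Lemma 3 supplies a listed row symbol $u$ and a listed point symbol $v$ with $\langle u,v\rangle=r/4+e_i$. The mask vanishes whenever $C_i(a)=u$ and $C_i(x)=v$. These rows and points form a positive rectangle of unconditional mass at least $1/(64q^2)$. ∎

## Appendix C. Proof of the learning theorem

Fix a marginal, a target $h_{a^*,e^*}$, and a valid oracle. An answer exceeding $\tau$ certifies that the queried event has positive probability. An answer at most $\tau$ bounds that probability by $2\tau$.

**The offset.** If step 1 returns, the error is at most $\varepsilon/2+\tau\le\varepsilon$. Otherwise the negative mass $\beta$ exceeds $\varepsilon/2-\tau>2\tau$. All negative points have offset $e^*$, so the query for bit $i$ has expectation $\beta e_i^*$. The learner therefore obtains $e=e^*$.

**The loop.** A point enters $Y$ only after an answer certifies that it has positive negative-label mass. Thus the target is negative throughout $Y\times\{e\}$. Put $\beta_Y=\Pr[y=-1,\ x\notin Y]$. If the loop returns a predictor, its error is exactly $\beta_Y$, which is at most $\varepsilon/2+\tau\le\varepsilon$.

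Otherwise $\beta_Y\ge\varepsilon/4$. At each position, the symbols outside $S_i$ carry remaining negative mass at most
$$
2q\tau\le\varepsilon/16\le\beta_Y/4 .
$$
Suppose fewer than $k/2$ positions are rich. Apply Lemma 5(b) to the law of $x$ conditioned on $y=-1$ and $x\notin Y$. Its list contains a point of $X\setminus Y$ whose negative mass is at least
$$
\beta_Y/(2L)\ge\varepsilon/(8L)>2\tau .
$$
The answer for that point exceeds $\tau$, so the learner can enlarge $Y$. There are at most $L+1$ passes through the loop.

**The final list.** On entering step 4, at least $k/2$ positions are rich. This holds by the test in the loop, or by Lemma 5(c) after step 3. In both cases, every $v\in S_i$ equals $C_i(x)$ for a point $(x,e)$ on which the target is negative.

At such a point $W_{a^*,e}(x)>0$, so $\langle C_i(a^*),v\rangle\ne r/4+e_i$. Lemma 5(a) therefore lists $a^*$. Its error query receives an answer at most $\tau$, so some candidate is returned. Any returned candidate has error at most $2\tau\le\varepsilon$.

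**Resources.** The number of queries is at most
$$
1+k+(L+1)(1+kq+L)+L=O(n).
$$
Each query is an indicator computed by encoding, comparing strings, or evaluating a row. The learner calls the recovery algorithm at most $L+2$ times. It uses the answers only in comparisons with $\tau$ and $\varepsilon/2$. If answers must be rounded to finitely many bits, request half the tolerance and spend the other half on rounding. This proves Theorem 7. ∎

## Appendix D. Dimension lower bounds

### D.1. Reducing leverage on a small set

The following is a form of the reweighting lemma of Cohen et al. (2015). We give a direct proof.

**Lemma 9.** *Let $\mathcal U\subseteq\mathbb R^X$ have dimension at most $\Delta$, and let $0<\kappa<1$. There are $b\in[0,1]^X$ and a symmetric matrix $P$ with $0\preceq P\preceq I$ such that*
$$
P_{xx}\le\kappa\ \ (x\in X),\qquad \operatorname{tr}P\le\Delta,\qquad |\{x:b_x<1\}|\le\Delta/\kappa,
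$$
*and, for all $u\in\mathcal U$ and $g\in\mathbb R^X$,*
$$
\sum_xb_x\,u(x)\,(g-Pg)(x)=0. \tag{9}
$$

**Proof** If $\mathcal U=\{0\}$, take $b=1$ and $P=0$. Otherwise let the columns of $\Psi$ be a basis of $\mathcal U$, and write $\psi_x^{\mathsf T}$ for its row $x$. For $\lambda>0$, minimize
$$
G(y)=\ln\det\Big(\lambda I+\sum_xe^{y_x}\psi_x\psi_x^{\mathsf T}\Big)-\kappa\sum_xy_x
$$
over $y\in(-\infty,0]^X$. The minimum is attained, since $G(y)\ge(\dim\mathcal U)\ln\lambda+\kappa\sum_x|y_x|$. At a minimizer put
$$
b_x=e^{y_x/2},\qquad A=\operatorname{diag}(b)\Psi,\qquad P=A(\lambda I+A^{\mathsf T}A)^{-1}A^{\mathsf T}.
$$
Differentiation gives $\partial G/\partial y_x=P_{xx}-\kappa$. Optimality implies $P_{xx}\le\kappa$, with equality whenever $b_x<1$.

Let $\sigma$ range over the singular values of $A$. The nonzero eigenvalues of $P$ are $\sigma^2/(\lambda+\sigma^2)$. Hence $0\preceq P\preceq I$ and $\operatorname{tr}P\le\Delta$. Moreover,
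$$
\|A^{\mathsf T}(I-P)\|=\max_\sigma\frac{\sigma\lambda}{\lambda+\sigma^2}\le\frac{\sqrt\lambda}{2}.
$$

The pairs $(b,P)$ lie in a compact set. Take a limit along a sequence $\lambda\to0$. The bounds on $P$ persist, and $\Psi^{\mathsf T}\operatorname{diag}(b)(I-P)=0$, which is (9). If $b_x<1$ in the limit, then $b_x<1$ eventually along the sequence, so $P_{xx}=\kappa$. The trace bound permits at most $\Delta/\kappa$ such points. ∎

### D.2. Proof of Theorem 8

Let $\mathcal U$ be spanned by the pointwise products $Ws$, with $W\in\mathcal W$ and $s\in\mathcal V$. Its dimension is at most $\Delta$. Take $b$ and $P$ from Lemma 9, and put $B=\{x:b_x<1\}$. None of these depends on $\chi$.

We first show that $\|P\chi\|_\infty\le\delta$ except with probability at most $p$.

In case (a), the Cauchy–Schwarz inequality for the positive semidefinite form $P$ gives
$$
(P\chi)(x)^2\le P_{xx}\,\chi^{\mathsf T}P\chi\le\kappa\,\chi^{\mathsf T}P\chi
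$$
at every point. Since $\mathbb E\,\chi^{\mathsf T}P\chi=\operatorname{tr}P\le\Delta$, Markov's inequality gives the claim.

In case (b), we have $\sum_{x'}P_{xx'}^2=(P^2)_{xx}\le P_{xx}\le\kappa$. The $t$th moment of $(P\chi)(x)$ equals its value for fully independent signs. Comparing term by term with independent standard Gaussians bounds it by $(t-1)!!\,\kappa^{t/2}\le(t\kappa)^{t/2}$. Markov's inequality and a union bound over $x$ give the claim.

Now suppose $\|P\chi\|_\infty\le\delta$, and define
$$
\rho(x)=\frac{b_x\big(1-\chi(x)(P\chi)(x)\big)}{1+\delta}.
$$
Then $0\le\rho\le1$ everywhere, and $\rho\ge(1-\delta)/(1+\delta)$ outside $B$. Since $\rho\chi=b\cdot(\chi-P\chi)/(1+\delta)$, equation (9) gives
$$
\sum_x\rho(x)W(x)\chi(x)s(x)=0\qquad(W\in\mathcal W,\ s\in\mathcal V).
$$
For $W\ge0$, nonnegativity of $f$ and Jensen's inequality with weights $\rho W$ yield
$$
\sum_xW\,f(\chi s)\ \ge\ \sum_x\rho W\,f(\chi s)\ \ge\ f(0)\sum_x\rho W .
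$$
This also holds when all the weights vanish. The lower bound on $\rho$ outside $B$ proves (5). ∎

### D.3. Proof of Theorem 1

Use the signs (6). A row index has $tm+k=O(n)$ bits, and Lemma 4 makes (4) computable in polynomial time. Every large $m$ gives a class with $n\ge m$, so infinitely many $n$ occur. Parts 1 and 2 are Proposition 6 and Theorem 7.

**Convex losses.** Fix $\phi:Z\to\mathbb R^d$ with $d\le2^{(1-\gamma)n}$. Let $\mathcal V\subseteq\mathbb R^X$ be spanned by the constants and the coordinates of $\phi(\cdot,e)$, over all offsets $e$. Apply Theorem 8(b) with
$$
\Delta=(d+1)2^kR,\qquad \kappa=2^{-\gamma m/4},\qquad \delta=2^{-\gamma m/16}.
$$
Since $\gamma t\ge64$, the exceptional probability over uniform $a$ is at most
$$
t^{t/2}\,2^{m-\gamma mt/16}\le t^{t/2}\,2^{-3m}\le2^{-n}
$$
for large $m$.

Fix a nonexceptional $a$ and put $W=W_{a,e(a)}$. Proposition 6 gives $W\le R$ and $\sum_xW(x)\ge2^{m-k}$. Using $d+1\le2\cdot2^{(1-\gamma)m}2^k$ and (2), we obtain, for large $m$,
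$$
\frac{\sum_{x\in B}W(x)}{\sum_xW(x)}
\ \le\ \frac{\Delta R}{\kappa\,2^{m-k}}
\ \le\ \frac{2\cdot8^kR^2\,2^{-\gamma m}}{\kappa}
\ \le\ 2\cdot2^{-\gamma m/2}\ \le\ \delta .
$$

Every score $s(x)=\langle w,\phi(x,e(a))\rangle+w_0$ lies in $\mathcal V$. On the support of $D_a$, the target equals $\chi_a$. Dividing (5) by $\sum_xW(x)$ shows that the loss under $D_a$ is at least
$$
\frac{(1-\delta)^2}{1+\delta}\,f(0)\ \ge\ (1-3\delta)f(0).
$$
As $n\le2m$, we have $\delta\le2^{-\gamma n/32}$. This proves part 4.

**Exact representations.** Suppose a feature law witnesses $\mathrm{dc}^{\mathrm{ex}}_{1/2}(\mathcal H_n)\le2^{(1-\gamma)n}$. Averaging over $a$ gives one map $\phi$ that admits a zero-error predictor for $(D_a,h_{a,e(a)})$ for at least half of the values of $a$.

For each such $a$, adding a small positive constant to the score makes all its signs strict on the finite support of $D_a$. Rescaling then makes the hinge loss $f(u)=\max\{0,1-u\}$ equal to zero. The right side of (1) is positive for large $n$, so this contradicts part 4. An ordinary representation is also an exact probabilistic one, and part 3 follows. ∎

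### D.4. Proof of Theorem 2

Use the rows $a\in X$ and the signs (7). The table is explicit and has side length $N=2^{m+k}$. Its VC dimension and rectangle ratio satisfy Proposition 6, because both bounds survive the deletion of rows.

Suppose $\phi:Z\to\mathbb R^d$ strictly represents it. Let $\mathcal V$ be spanned by the coordinates of all the maps $\phi(\cdot,e)$. For uniform $a\in X$, the signs at distinct points are uncorrelated. Apply Theorem 8(a) with
$$
\Delta=d\,2^kR,\qquad \delta=1/2,\qquad \kappa=1/(8\Delta).
$$
The exceptional probability is at most $1/2$, and $|B|\le8\Delta^2$.

Choose a nonexceptional $a$. Rescale the score of row $(a,e(a))$ so that its hinge loss is zero. With $W=W_{a,e(a)}$, the left side of (5) vanishes. The support of $W$ must therefore lie in $B$, and so $2^{m-k}\le8\Delta^2$. By (2),
$$
d\ \ge\ \frac{\sqrt N}{\sqrt8\;4^kR}\ \ge\ \frac{N^{1/2-\gamma/4}}{\sqrt8}\ \ge\ N^{1/2-\gamma}
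$$
for large $m$. ∎
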